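\documentclass[9pt,twocolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mbE}{\mathbb{E}}
\newcommand{\mbP}{\mathbb{P}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Risk}{Risk}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}

\title{\LARGE\bf From State-Level to Trajectory-Level Safety:\\
A Borell--TIS Inequality for Pathwise Nonexpansive Stochastic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how the risk that a stochastic trajectory leaves a safe set changes when the set is eroded. We consider continuous-time systems in which two solutions driven by the same noise never move apart. Examples are systems with additive, possibly degenerate, Brownian noise and a nonpositive matrix measure in any norm. For a deterministic initial state, we prove that the risk of leaving a closed set is at most $3\alpha(r)$ times the risk of leaving its erosion of depth $r$, provided the latter risk is at most $1/4$. Here $\alpha$ is the largest concentration function of a \emph{single} state. The horizon, the dimension and the contraction rate do not otherwise enter. As the risk tends to zero, the constant $3$ improves to $2$, which is optimal. Under the same assumptions, the variance of a running supremum of $1$-Lipschitz observables is at most a universal constant times the largest variance of a $1$-Lipschitz observable of one state. This is a nonlinear counterpart of the Borell--TIS inequality. The proof reveals the noise backward in time and cuts the horizon into random blocks whose expected number does not depend on its length. We also treat discrete-time systems, where a noise term is unavoidable, and derive probabilistic tubes from second moments or from a number of simulations independent of the risk level.
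\end{abstract}

\section{Introduction}
A stochastic system is called safe if its whole trajectory stays in a prescribed set with high probability. The information available about such a system usually concerns one state at a time: a moment bound from a Lyapunov function, a probabilistic reachable set, or a known equilibrium law. Passing from this \emph{state level} to the \emph{trajectory level} is a basic difficulty of safety verification, especially in continuous time and over long horizons.

Martingale certificates work directly at the trajectory level \cite{ST12}, but they must be constructed for each problem. Liu, Jafarpour and Chen \cite{LJC25} gave a general alternative. They bound the deviation from the noise-free trajectory by a \emph{probabilistic tube} (PT) and erode the safe set by its radius. The radius depends on a bound $c$ on the matrix measure of the drift's Jacobian and a bound $\sigma$ on the noise; see \cite{LMYC26} for time-varying contraction conditions. They observed that for $c=0$ their trajectory-level radius equals the terminal state-level radius of \cite{JLC24}, and they related this to the reflection principle.

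That observation compares two worst-case bounds over a class of systems. A particular system can behave much better. Under saturated feedback or damping one typically has $c=0$, so the radius grows like $\sqrt T$ on the horizon $[0,T]$, although the states may remain concentrated forever. We ask whether the \emph{actual} concentration of the states controls the trajectory. For linear systems with Gaussian noise, the Borell--TIS inequality \cite{Bor75,TIS76} answers this question: the supremum of a Gaussian process fluctuates no more than its most variable coordinate, however large the index set.

In this paper we prove such an inequality for nonlinear systems. Suppose that the system has continuous trajectories, starts from a deterministic state, and is pathwise nonexpansive. Let $\Risk(\mC)$ be the probability that it ever leaves a closed set $\mC$. We show that
\begin{equation}\label{eq:intro}
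\Risk(\mC)\le 3\,\alpha(r)\,\Risk\big(\mC\ominus\mB(r)\big)
\end{equation}
whenever the risk on the right is at most $1/4$. The function $\alpha$ depends only on the laws of individual states. No ellipticity, reversibility or mixing is assumed, and the norm is arbitrary.

Since \eqref{eq:intro} can be iterated, state-level concentration at one fixed confidence gives exponential decay of the trajectory-level risk. Together with a matching lower-tail bound, this yields
\begin{equation}\label{eq:introvar}
\Var\Big(\sup_t h_t(X_t)\Big)\le 253\,\sup_t\,\sup_h\Var h(X_t),
\end{equation}
where the $h_t$ and $h$ are $1$-Lipschitz and the supremum on the left is assumed finite. Like the Gaussian inequality, these results control the fluctuations of the supremum and do not locate it. Its location is needed only at a constant confidence, where simulation or a quadratic martingale suffices. State-dependent noise, which \cite{LJC25} allows, is covered only if a pathwise bound holds. We show that the results can fail otherwise.

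Several earlier results are close to ours. Transportation inequalities on path space \cite{DGW04,Pal12} give trajectory-level concentration, with constants determined by the coefficients and not by the laws of the states. E.~Milman \cite{Mil09} proved that weak concentration implies exponential concentration for a single measure under a convexity assumption. For independent coordinates, Bobkov and Houdr\'e \cite{BH00} characterized concentration in the supremum distance. Our proof borrows the backward view of the noise from coupling from the past \cite{PW96}. Its stop-and-restart structure comes from the Hoffmann-J{\o}rgensen inequality for independent sums \cite{HJ74}, and a logarithmic constant of the same form as ours appears in the refinement of Klass and Nowicki \cite{KN00}. The new ingredient is the stopping rule. It tests a segment of noise against the entire law of the state at the start of the segment, and it never looks at the realized trajectory.

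Section~\ref{sec:problem} states the problem, and Section~\ref{sec:existing} describes state-level concentration and the limits of existing bounds. Section~\ref{sec:CT} proves the main theorem, and Section~\ref{sec:two} derives \eqref{eq:introvar}. Section~\ref{sec:DT} treats discrete time. Applications and examples follow in Sections~\ref{sec:app} and~\ref{sec:ex}.

\textit{Notations.} We fix an arbitrary norm $\|\cdot\|$ on $\R^n$. Distances, Lipschitz constants and the matrix measure $\mu(A)=\lim_{s\downarrow0}(\|I_n+sA\|-1)/s$ refer to it. The closed ball of radius $r$ about the origin is $\mB(r)$, and $\mC\ominus\mB(r)=\{x:x+\mB(r)\subseteq\mC\}$. All sets are Borel.

\section{Safety of Pathwise Stable Stochastic Systems}\label{sec:problem}
In this section we specify the systems and the question.

\subsection{Nonlinear Stochastic Dynamics}
\subsubsection{CT Stochastic System}
Our principal continuous-time (CT) model is
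\begin{equation}\label{sys:CT}
\dd X_t=f(X_t,d_t,t)\,\dd t+g_t\,\dd W_t .
\end{equation}
Here $W_t$ is a Wiener process, $g_t$ is a bounded deterministic matrix of any rank, and $f$ satisfies the usual Lipschitz and linear growth conditions. The deterministic signal $d_t$ is fixed. All conclusions hold uniformly over a family of signals and initial states if their hypotheses do. For deterministic $X_0$, we write $x_t$ for the noise-free solution with $x_0=X_0$.

We use only the following features of \eqref{sys:CT}. By a \emph{CT system} we mean random maps $\Phi_{s,t}=\phi_{s,t}(\cdot,\xi_{s,t})$, $0\le s\le t\le T$, of a closed subset of $\R^n$ into itself, with $\phi_{s,t}$ jointly measurable, such that:
\begin{enumerate}
\item $\Phi_{t,t}$ is the identity, and $\Phi_{s,u}=\Phi_{t,u}\circ\Phi_{s,t}$ almost surely;
\item $X_0$ and the noise segments $\xi_{s,t}$ of non-overlapping intervals are independent;
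\item $X_t=\Phi_{0,t}(X_0)$ has continuous paths.
\end{enumerate}
This definition also includes reflected systems.

\subsubsection{DT Stochastic System}
The discrete-time (DT) model is
\begin{equation}\label{sys:DT}
X_{t+1}=f(X_t,d_t,t)+w_t,
\end{equation}
with independent disturbances $w_t$. Again $\Phi_{s,t}$ denotes the random map from the state at time $s$ to the state at time $t$.

In both cases we impose one condition.

\begin{assumption}\label{as:omega}
There is a continuous nondecreasing function $\omega$, with $\omega(r)\ge r$, such that for all $s\le t\le T$, almost surely,
\[
\|\Phi_{s,t}(x)-\Phi_{s,t}(x')\|\le\omega(\|x-x'\|)\quad\text{for all }x,x'.
\]
The system is \emph{nonexpansive} if this holds with $\omega(r)=r$.
\end{assumption}

Additive noise cancels in the difference of two solutions. Hence \eqref{sys:CT} is nonexpansive if $\mu(D_xf)\le0$, and \eqref{sys:DT} is nonexpansive if $f$ is $1$-Lipschitz in $x$. If $\mu(D_xf)\le c$ with $c>0$, one can take $\omega(r)=e^{cT}r$. In the Euclidean norm, one can take $\omega(r)=\max(r,b)$ for \eqref{sys:CT} if
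\[
\langle f(x,d_t,t)-f(x',d_t,t),x-x'\rangle\le0\quad\text{when }\|x-x'\|\ge b.
\]
This last case includes multistable systems, such as $f(x)=-x+\psi(x)$ with $\psi$ Lipschitz and $\|\psi\|\le b/2$.

\subsection{Trajectory-Level Risk}
Let $I\subseteq[0,T]$ be a nonempty finite or countable set of times, and let $h_t$, $t\in I$, be $1$-Lipschitz functions. We study
\begin{equation}\label{eq:M}
M=\sup_{t\in I}h_t(X_t).
\end{equation}
If $h_t(x)$ is jointly continuous, a supremum over an interval has this form, since it can be taken over a countable dense subset.

Two choices matter for safety. For $h_t(x)=\|x-x_t\|$, the inequality $\mbP(M>\varrho)\le\delta$ says that $\varrho$ is a \emph{PT radius at level $\delta$}. Next, let $\mC$ be a nonempty closed proper subset of $\R^n$, and put
\[
\Risk(\mC)=\mbP(X_t\notin\mC\text{ for some }t\le T).
\]
The signed distance $h(x)=\dist(x,\mC)-\dist(x,\R^n\setminus\mC)$ is $1$-Lipschitz, and for this choice
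\begin{equation}\label{eq:riskM}
\Risk\big(\mC\ominus\mB(r)\big)=\mbP(M>-r),\qquad r\ge0 .
\end{equation}

\begin{problem}\label{prob}
Under Assumption~\ref{as:omega}, bound the rate at which $\mbP(M>y)$ decreases with $y$, using only the laws of the individual states and with no further dependence on $T$ or $n$.
\end{problem}

\section{Verification via State-Level Concentration}\label{sec:existing}
We now describe the state-level information that we use, and explain why the usual methods do not solve Problem~\ref{prob}.

\subsection{State-Level Concentration}
\begin{definition}[Concentration Function]
For $\eps\in(0,1)$ and $r\ge0$, let
\[
\alpha_\eps(r)=\sup_{t\le T}\ \sup_{A:\ \mbP(X_t\in A)\ge1-\eps}\mbP\big(\dist(X_t,A)>r\big).
\]
We write $\alpha=\alpha_{1/2}$. We also let $\nu$ be the supremum of $\Var h(X_t)$ over $t\le T$ and $1$-Lipschitz $h$.
\end{definition}

Thus $\alpha$ is the classical concentration function \cite{Led01} of the worst single state. The following elementary facts are proved in Appendix~\ref{app:alpha}.

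\begin{lemma}\label{lem:alpha}
The concentration functions satisfy:
\begin{enumerate}
\item If $\mbP(\|X_t-x_t\|>\varrho)\le p<1/2$ for each $t\le T$, then $\alpha(2\varrho)\le p$.
\item If $\nu<\infty$, then $\alpha(\sqrt{11\nu})\le1/9$.
\item If $\alpha(r)<1-\eps$, then $\alpha_\eps(r+s)\le\alpha(s)$ for all $s\ge0$.
\end{enumerate}
\end{lemma}

\subsection{Worst-Case Bounds and the Union Bound}
In the Euclidean norm, with $c=0$ and $g_tg_t^\top\preceq\sigma^2I_n$, the PT of \cite{LJC25} has radius of order $\sigma\sqrt{T(n+\log(1/\delta))}$. Gaussian concentration on Wiener space \cite{Led01} bounds the fluctuations of $M$ on the scale $\sigma\sqrt T$ if $c=0$, and on the scale $\sigma/\sqrt{|c|}$ if $c<0$. These bounds do not improve when the states are more concentrated than $c$ predicts.

A union bound over a time grid does use the laws of the states. However, it multiplies $\alpha(r)$ by the number of grid points, and it needs a separate estimate between them. We replace the fixed grid by a random partition with a bounded expected number of blocks.

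\section{Risk Reduction for CT Systems}\label{sec:CT}
We first construct the partition on a finite grid. We then refine the grid to prove the main theorem.

\subsection{Critical Noise Segments}\label{sec:scan}
Suppose that $I$ is finite. Take a grid $0=t_0<\dots<t_N=T$ containing $I$, and index all objects by $k$ in place of $t_k$. Put $h_k\equiv-\infty$ if $t_k\notin I$. Then
\[
X_k=\phi_k(X_{k-1},\xi_k),
\]
where $X_0,\xi_1,\dots,\xi_N$ are independent. Let $\pi_k$ be the law of $X_k$. Fix $y\in\R$ and $\eps\in(0,1)$ such that
\[
p:=\mbP(M>y)<\eps .
\]
For $0\le k\le l\le N$, define
\[
G_{k,l}(x)=\max_{k\le j\le l}h_j(\Phi_{k,j}(x)),\qquad
A_{k,l}=\{G_{k,l}\le y\}.
\]
Both depend only on $\xi_{k+1},\dots,\xi_l$. By Assumption~\ref{as:omega},
\begin{equation}\label{eq:Gmod}
G_{k,l}(x)\le G_{k,l}(x')+\omega(\|x-x'\|).
\end{equation}
Since $\omega$ is continuous and nondecreasing, it follows that
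\begin{equation}\label{eq:far}
G_{k,l}(x)>y+\omega(r)\ \Longrightarrow\ \dist(x,A_{k,l})>r .
\end{equation}

\begin{definition}[Critical Interval]
The interval $[k,l]$ is \emph{critical} if $\pi_k(A_{k,l})<1-\eps$.
\end{definition}

In words, the noise on $[k,l]$ would carry more than a fraction $\eps$ of the possible states at time $k$ above the level $y$. We record three properties.
\begin{enumerate}
\item[(P1)] Criticality of $[k,l]$ is determined by $\xi_{k+1},\dots,\xi_l$.
\item[(P2)] If $[k,l]$ is critical and $l\le l'$, then $[k,l']$ is critical.
\item[(P3)] The interval $[l,l]$ is not critical, because $p<\eps$.
\end{enumerate}

Let $\kappa(l)$ be the largest $k<l$ such that $[k,l]$ is critical, and let $\kappa(l)=-1$ if there is none. The \emph{backward scan} is the sequence $N,\kappa(N),\kappa(\kappa(N)),\dots$, stopped at $-1$. Let $E_{k,l}$ be the event that $l$ is a term of the scan and $\kappa(l)=k$. On this event we call $\{k+1,\dots,l\}$ a \emph{block}, and we call $k$ a \emph{cut} if $k\ge0$.

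The blocks partition $\{0,\dots,N\}$. For $k\ge0$, the event $E_{k,l}$ is determined by $\xi_{k+1},\dots,\xi_N$. By (P3) and the maximality of $\kappa(l)$,
\begin{equation}\label{eq:good}
\pi_{k+1}(A_{k+1,l})\ge1-\eps\quad\text{on }E_{k,l},\qquad -1\le k<l .
\end{equation}

\begin{lemma}\label{lem:cuts}
The expected number of cuts satisfies
\[
\sum_{0\le k<l\le N}\mbP(E_{k,l})\le\log\frac{\eps}{\eps-p}.
\]
\end{lemma}

\begin{proof}
Put $u_l=\mbP(\kappa(l)=-1)$. For $k\ge0$, the state $X_k$ has law $\pi_k$ and is independent of $\xi_{k+1},\dots,\xi_N$. These variables determine both $G_{k,N}$ and the event $\{\kappa(N)=k\}$. Since $M\ge G_{k,N}(X_k)$,
\[
\mbP(M>y,\ \kappa(N)=k)\ge\eps\,\mbP(\kappa(N)=k).
\]
Summing over $k\ge0$ gives
\begin{equation}\label{eq:uN}
u_N\ge1-p/\eps>0 .
\end{equation}
By (P2), $u_l\ge u_N$ for every $l$.

Let $J_l$ be the number of cuts of the scan started at $l$. It is a function of $\xi_1,\dots,\xi_l$. We prove by induction that
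\begin{equation}\label{eq:J}
\mbE J_l\le\log(1/u_l).
\end{equation}
For $l=0$ both sides vanish. Fix $l\ge1$, and put $s_k=\mbP(\kappa(l)<k)$ for $0\le k\le l$. Then $u_l=s_0\le\dots\le s_l=1$. By (P2),
\[
\{\kappa(l)=-1\}\subseteq\{\kappa(l)<k\}\cap\{\kappa(k)=-1\}.
\]
The two events on the right depend on $\xi_{k+1},\dots,\xi_l$ and on $\xi_1,\dots,\xi_k$, respectively. Hence $u_l\le s_ku_k$.

On $\{\kappa(l)=k\}$ with $k\ge0$, we have $J_l=1+J_k$. This event has probability $s_{k+1}-s_k$ and is independent of $J_k$. The induction hypothesis therefore gives
\begin{align*}
\mbE J_l&\le\sum_{k=0}^{l-1}(s_{k+1}-s_k)\Big(1+\log\frac{s_k}{u_l}\Big)\\
&\le\int_{u_l}^1\Big(1+\log\frac{s}{u_l}\Big)\dd s=\log\frac1{u_l},
\end{align*}
because the integrand is increasing. This proves \eqref{eq:J}. The lemma follows from \eqref{eq:uN}.
\end{proof}

\subsection{The Risk Reduction Inequality}
The bound in Lemma~\ref{lem:cuts} does not depend on the grid. We can therefore refine the grid at no cost, which solves Problem~\ref{prob}.

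\begin{thm}\label{thm:CT}
Consider a CT system under Assumption~\ref{as:omega}, and let $M$ be as in \eqref{eq:M}. Put $\iota=0$ if $X_0$ is deterministic and $\iota=1$ otherwise. If $p=\mbP(M>y)<\eps<1$, then for every $r\ge0$,
\begin{equation}\label{eq:main}
\mbP\big(M>y+\omega(r)\big)\le\alpha_\eps(r)\Big(\iota+\log\frac{\eps}{\eps-p}\Big).
\end{equation}
In particular, if $X_0$ is deterministic and $p\le1/4$, then
\begin{equation}\label{eq:three}
\mbP\big(M>y+\omega(r)\big)\le3\,\alpha(r)\,\mbP(M>y).
\end{equation}
\end{thm}

\begin{proof}
The right side of \eqref{eq:main} increases with $p$. By monotone convergence, we may thus assume that $I$ is finite. Choose a grid as in Section~\ref{sec:scan}, and fix $\eta>0$.

\subsubsection{Decoupling the First Step of a Block}
The position of a cut $k$ depends on $\xi_{k+1}$, and so does $X_{k+1}$. To remove this dependence, take an independent copy $(\xi_k')$ of $(\xi_k)$ and define
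\[
X_0'=X_0,\quad X_k'=\phi_k(X_{k-1},\xi_k'),\quad D=\max_k\|X_k-X_k'\|.
\]
Suppose that $M>y+\omega(r+\eta)$ and $D\le\eta$. Then some block $\{k+1,\dots,l\}$ satisfies $G_{k+1,l}(X_{k+1})>y+\omega(r+\eta)$. By \eqref{eq:far}, the event
\[
H_{k,l}=E_{k,l}\cap\{\dist(X_{k+1}',A_{k+1,l})>r\}
\]
occurs.

Let $k\ge0$. The variable $X_{k+1}'$ has law $\pi_{k+1}$. It is independent of $\xi_{k+1},\dots,\xi_N$, which determine $E_{k,l}$ and $A_{k+1,l}$. By \eqref{eq:good},
\[
\mbP(H_{k,l})\le\alpha_\eps(r)\,\mbP(E_{k,l}).
\]
The same bound holds for $k=-1$, because $X_0$ is independent of all the noise, and we have $\sum_l\mbP(E_{-1,l})=1$. If $X_0$ is deterministic, then \eqref{eq:good} forces $X_0\in A_{0,l}$ on $E_{-1,l}$, so $H_{-1,l}$ does not occur. Summing and applying Lemma~\ref{lem:cuts}, we obtain
\begin{multline}\label{eq:grid}
\mbP\big(M>y+\omega(r+\eta)\big)\\
\le\alpha_\eps(r)\Big(\iota+\log\frac{\eps}{\eps-p}\Big)+\mbP(D>\eta).
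\end{multline}

\subsubsection{Refining the Grid}
We use the standard comparison of maxima of tangent sequences \cite{dlPG99}. Let $\tau$ be the first $k$ with $\|X_k-X_{k-1}\|>\eta/2$, and let $\tau=\infty$ if there is none. Given $X_0,\dots,X_{k-1}$, the variables $X_k$ and $X_k'$ have the same law. Hence
\begin{align*}
\mbP(D>\eta,\tau=\infty)
&\le\sum_{k=1}^N\mbP\big(\tau\ge k,\|X_k'-X_{k-1}\|>\tfrac\eta2\big)\\
&=\sum_{k=1}^N\mbP(\tau=k).
\end{align*}
Thus $\mbP(D>\eta)\le2\,\mbP(\tau<\infty)$. This tends to zero with the mesh of the grid, because the paths are continuous. We may therefore drop the last term of \eqref{eq:grid}. Letting $\eta\downarrow0$ gives \eqref{eq:main}.

Finally, take $\eps=1/2$. By convexity, $-\log(1-2p)\le(4\log2)p\le3p$ for $p\le1/4$. This gives \eqref{eq:three}.
\end{proof}

For deterministic $X_0$ and small $p$, the right side of \eqref{eq:main} with $\eps=1/2$ is $(2+O(p))\,\alpha(r)\,p$. The constant $2$ is optimal for every $r$ (Section~\ref{sec:ex}). The proof does not use the linear structure of $\R^n$, and it applies unchanged in a separable metric space.

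Iterating \eqref{eq:three} shows that weak state-level information is enough. If $X_0$ is deterministic, $\alpha(r_0)\le1/9$ and $\mbP(M>y)\le1/4$, then
\begin{equation}\label{eq:iter}
\mbP\big(M>y+k\,\omega(r_0)\big)\le3^{-k}\,\mbP(M>y),\quad k=0,1,\dots
\end{equation}

\section{Two-Sided Concentration for Nonexpansive CT Systems}\label{sec:two}
Theorem~\ref{thm:CT} also controls the lower tail of $M$, if $\eps$ is taken close to one.

\begin{thm}\label{thm:two}
Consider a nonexpansive CT system. Let $r_0\ge0$ satisfy one of the following conditions:
\begin{enumerate}
\item[(a)] $X_0$ is deterministic and $\alpha(r_0)\le1/9$;
\item[(b)] $\alpha(kr_0)\le3^{-k-1}$ for all integers $k\ge1$.
\end{enumerate}
Suppose that $M<\infty$ almost surely, and let $\bar y=\min\{y:\mbP(M>y)\le1/4\}$. Then, for all integers $k\ge1$,
\begin{equation}\label{eq:tails}
\begin{split}
\mbP(M>\bar y+kr_0)&\le3^{-k},\\
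\mbP(M<\bar y-2kr_0)&\le2\cdot3^{-k},
\end{split}
\end{equation}
and $\Var M\le23\,r_0^2$. In particular, $\Var M\le253\,\nu$ whenever $X_0$ is deterministic.
\end{thm}

\begin{proof}
We first show that (a) implies (b). Let $\mbP(X_t\in A)\ge1/2$. Apply \eqref{eq:iter} with $I=\{t\}$, $h_t=\dist(\cdot,A)$ and $y=r_0$. This gives $\mbP(\dist(X_t,A)>kr_0)\le3^{-(k-1)}/9$, which is (b).

Assume (b). By \eqref{eq:main} with $\eps=1/2$,
\[
\mbP(M>\bar y+kr_0)\le(1+\log2)\,3^{-k-1}\le3^{-k}.
\]
For the lower tail, put $\eps=1-3^{-k}$. Lemma~\ref{lem:alpha}(3) gives $\alpha_\eps(2kr_0)\le3^{-k-1}$. Let $y<\bar y-2kr_0$ and $p=\mbP(M>y)$. If $p\ge\eps$, then $1-p\le3^{-k}$. Otherwise, \eqref{eq:main} gives
\[
\frac14<\mbP(M>y+2kr_0)\le3^{-k-1}\Big(1+\log\frac{\eps}{\eps-p}\Big),
\]
so $\eps-p\le\exp(1-3^{k+1}/4)\le3^{-k}$. In both cases $\mbP(M\le y)\le2\cdot3^{-k}$. Letting $y\uparrow\bar y-2kr_0$ proves \eqref{eq:tails}.

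For $Z\ge0$ and $a>0$, we have $\mbE Z^2\le a^2\sum_{k\ge0}(2k+1)\mbP(Z>ka)$. Moreover, $\sum_{k\ge0}(2k+1)3^{-k}=3$. Hence \eqref{eq:tails} yields
\[
\mbE(M-\bar y)^2\le3r_0^2+4r_0^2(1+2\cdot2)=23\,r_0^2 .
\]
If $r_0=0$, the same bound is immediate from \eqref{eq:tails}. The last claim follows from Lemma~\ref{lem:alpha}(2).
\end{proof}

A single time is an admissible choice of $I$. Thus, for each nonexpansive CT system with a deterministic initial state, the largest variance of a finite running supremum lies between $\nu$ and $253\,\nu$. In this sense Theorem~\ref{thm:two} is tight for every such system.

\section{Risk Reduction for DT Systems}\label{sec:DT}
In discrete time the grid cannot be refined, and one noise sample can move the state a long way. The following quantity measures this effect.

\begin{definition}[Noise Overshoot]
For $u\ge0$, let $\gamma(u)$ be the least nonnegative number such that
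\[
\mbP(\dist(w_t,B)>u)\le\gamma(u)\,\mbP(w_t\notin B)
\]
for all $t<T$ and all sets $B$ with $\mbP(w_t\in B)\ge1/2$.
\end{definition}

If the support of each $w_t$ has diameter at most $u$, then $\gamma(u)=0$. Suppose instead that $w_t=g_tZ_t$, where $Z_t$ is standard Gaussian and $\|g_tz\|\le\sigma\|z\|_2$. Let $Q$ be the standard normal tail function, and write $\mbP(w_t\notin B)=Q(a)$ with $a\ge0$. The Gaussian isoperimetric inequality \cite{Bor75} gives $\mbP(\dist(w_t,B)>u)\le Q(a+u/\sigma)$. Since $Q(a+v)\le e^{-v^2/2}Q(a)$ for $a,v\ge0$, we obtain $\gamma(u)\le e^{-u^2/(2\sigma^2)}$.

\begin{thm}\label{thm:DT}
Consider the DT system \eqref{sys:DT} under Assumption~\ref{as:omega}, with $X_0$ deterministic. If $p=\mbP(M>y)<\eps<1$, then for all $r,u\ge0$,
\[
\mbP\big(M>y+\omega(r)+\omega(u)\big)\le\big(2\alpha_\eps(r)+\gamma(u)\big)\log\frac{\eps}{\eps-p}.
\]
For $\eps=1/2$ and $p\le1/4$, the logarithm is at most $3p$.
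\end{thm}

The proof uses the same scan and is given in Appendix~\ref{app:DT}. Section~\ref{sec:ex} shows that a sub-Gaussian bound on $w_t$ cannot replace the bound on $\gamma$.

\section{Applications to Safety Verification}\label{sec:app}
We now apply the CT results. Except in Section~\ref{sec:lc}, the initial state is deterministic.

\subsection{Set Erosion and Probabilistic Tubes}
\begin{proposition}\label{prop:erosion}
Consider a CT system under Assumption~\ref{as:omega}, and let $k\ge1$ be an integer.
\begin{enumerate}
\item If $\mC$ is closed, $\alpha(r)\le1/3$ and $\Risk(\mC\ominus\mB(k\omega(r)))\le p\le1/4$, then $\Risk(\mC)\le p\,(3\alpha(r))^k$.
\item If $\varrho$ is a PT radius at level $p\le1/4$, then $\varrho+k\,\omega(2\varrho)$ is a PT radius at level $p\,(3p)^k$.
\end{enumerate}
\end{proposition}

\begin{proof}
For 1), iterate \eqref{eq:three} and use \eqref{eq:riskM}. For 2), Lemma~\ref{lem:alpha}(1) gives $\alpha(2\varrho)\le p$, and we iterate \eqref{eq:three} with $h_t(x)=\|x-x_t\|$.
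\end{proof}

The tube in 2) can be used directly in the deterministic verification scheme of \cite{LJC25}. Its input $\varrho$ can come from simulation. Fix $x_0$ and $d_t$, and let $\hat\varrho$ be the largest deviation among $K$ independent exact trajectories. One trajectory's deviation is strictly below the smallest PT radius at level $p$ with probability at most $1-p$. Hence $\hat\varrho$ is a PT radius at level $p$ with confidence $1-(1-p)^K$.

For example, take $K=7000$, $p=10^{-3}$ and $k=3$. For any nonexpansive CT system, $7\hat\varrho$ is then a PT radius at level $2.7\times10^{-11}$, with confidence above $99.9\%$. No knowledge of the noise level or of a contraction rate is needed.

\subsection{Tubes from Second Moments}
A mean-square bound is usually turned into a radius by Markov's inequality, at a cost of $1/\sqrt\delta$; see \cite{KZ24} and the discussion in \cite{LJC25}. For additive noise and $c\le0$, the same information determines the best tube up to a logarithm.

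\begin{proposition}\label{prop:moment}
Consider \eqref{sys:CT} in the Euclidean norm, with $\mu(D_xf)\le0$ and $g_tg_t^\top\preceq\sigma^2I_n$. Let
\[
m^2=\sup_{t\le T}\mbE\|X_t-x_t\|^2>0,\qquad N=\lceil n\sigma^2T/m^2\rceil .
\]
For $0<\delta\le1/9$, the smallest PT radius $\varrho_\delta$ at level $\delta$ satisfies
\[
\frac{m}{\sqrt3}\le\varrho_\delta\le m\Big(\sqrt8+\sqrt{11}\,\Big\lceil\log_3\frac N\delta\Big\rceil\Big).
\]
The upper bound remains valid if $m$ is replaced by any larger number.
\end{proposition}

\begin{proof}
Put $S_t=X_t-x_t$, and divide $[0,T]$ into $N$ equal intervals. On one such interval $[a,b]$, It\^o's formula shows that $\|S_t\|^2+n\sigma^2(b-t)$ is a nonnegative supermartingale. Its initial mean is at most $2m^2$, so
\[
\mbP\Big(\sup_{a\le t\le b}\|S_t\|>\sqrt8\,m\Big)\le\frac14 .
\]
Since $\nu\le m^2$, we may apply \eqref{eq:iter} to this supremum with $r_0=\sqrt{11}\,m$. A union bound over the intervals gives the upper bound.

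For the lower bound, let $M=\sup_{t\le T}\|S_t\|$. Proposition~\ref{prop:erosion}(2) gives $\mbP(M>(2k+1)\varrho_\delta)\le3^{-k-2}$ for $k\ge0$. Therefore
\[
m^2\le\mbE M^2\le\varrho_\delta^2\Big(1+\sum_{k\ge0}8(k+1)3^{-k-2}\Big)=3\varrho_\delta^2 .\qedhere
\]
\end{proof}

\subsection{Systems with Log-Concave States}\label{sec:lc}
When the states are log-concave, only their covariances are needed. This applies to $\dd X_t=-\nabla V(X_t)\dd t+\sqrt2\,\dd W_t$ started at equilibrium, for convex $V$ with Lipschitz gradient and $e^{-V}$ integrable.

\begin{proposition}\label{prop:lc}
Consider a CT system that is nonexpansive in the Euclidean norm, and suppose that every $X_t$ has a log-concave law. If $M<\infty$ almost surely, then
\[
\Var M\le C\sup_{t\le T}\|\Cov X_t\|,
\]
where $C$ is universal and the norm is the operator norm.
\end{proposition}

\begin{proof}
We use the recently proved Kannan--Lov\'asz--Simonovits conjecture \cite[Theorem~1.1]{BKL26}; see also \cite{SZ26,BK26}. It states that a log-concave vector $X$ satisfies $\Var h(X)\le C_0\|\Cov X\|\,\mbE\|\nabla h(X)\|^2$, with $C_0$ universal. A Poincar\'e inequality with constant $\lambda$ bounds the concentration function by $e^{-r/(3\sqrt\lambda)}$ \cite[Section~3.1]{Led01}. Put $\lambda=C_0\sup_t\|\Cov X_t\|$. Since $7/3>2\log3$, condition (b) of Theorem~\ref{thm:two} holds with $r_0=7\sqrt\lambda$.
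\end{proof}

\section{Examples}\label{sec:ex}
We give one illustration, followed by four examples that delimit the results.

\subsection{Saturated Feedback and Damping}
Consider the scalar system $\dd X_t=-\tanh(X_t)\dd t+\dd W_t$ with $X_0=0$. The best matrix measure bound is $c=0$, so the radius in \cite{LJC25} has order $\sqrt{T\log(1/\delta)}$. The equilibrium density is $\frac12\cosh^{-2}x$, with variance $\pi^2/12$. A stationary solution $Y_t$ driven by the same noise satisfies $|X_t-Y_t|\le|Y_0|$, so $\mbE X_t^2\le\pi^2/3$.

Proposition~\ref{prop:moment} now gives a radius $O(\log((1+T)/\delta))$. Moreover, by \eqref{eq:iter}, an erosion of depth $O(\log(1/\delta))$ lowers the risk from $1/4$ to $\delta$, for every closed safe set and every horizon.

Theorems~\ref{thm:CT} and~\ref{thm:two} also apply to the mass--spring--damper system
\[
\dd q=v\,\dd t,\qquad \dd v=(-Kq-b(v)+d_t)\,\dd t+g_t\dd W_t,
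\]
where $K\succ0$ and $b$ is Lipschitz and monotone. It is nonexpansive in the energy norm $(q^\top Kq+v^\top v)^{1/2}$. The dampers may saturate, and the noise may act on only one mass.

\subsection{Optimality of the Constant}
Let $X_t$ be the process $W_t-t/2$ reflected at zero, with $X_0=0$. This is a nonexpansive CT system on $[0,\infty)$. The state $X_t$ has the law of $\sup_{s\le t}(W_s-s/2)$, which converges to the standard exponential law. The strong Markov property gives
\[
\mbP(X_t>x+r)\le e^{-r}\,\mbP(X_t>x),\qquad x,r\ge0 .
\]
Hence the increasing map from the exponential law to the law of $X_t$ is $1$-Lipschitz. So $X_t$ is a $1$-Lipschitz image of the law with density $e^{-|x|}/2$, whose concentration function is $e^{-r}/2$ \cite{Tal91}. Thus $\alpha(r)\le e^{-r}/2$ on every horizon.

For $M=X_T$ and $T\to\infty$, we have $\mbP(M>y)\to e^{-y}$ and $\mbP(M>y+r)/\mbP(M>y)\to e^{-r}$. Taking $y$ large shows that the asymptotic constant $2$ cannot be lowered for any $r$. It also shows that the decay in \eqref{eq:iter} cannot in general be faster than exponential.

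\subsection{State-Dependent Noise}
Let $\dd X_t=\min(\max(X_t,0),1)\,\dd W_t$ with $X_0=1$. This system has $c=0$ and a bounded diffusion coefficient, so it satisfies the assumptions of \cite{LJC25}. It is a positive continuous martingale. Markov's inequality and Lemma~\ref{lem:alpha}(1) give $\alpha(16)\le1/9$ on every horizon.

Its quadratic variation converges, which forces $X_t\to0$. Optional stopping then gives $\mbP(\sup_{t\le T}X_t>y)\to1/y$ as $T\to\infty$, for $y>1$. Thus \eqref{eq:iter} fails for any step length independent of $T$. The pathwise condition cannot be replaced by bounds on the matrix measure and the diffusion coefficient.

\subsection{Sub-Gaussian Noise in Discrete Time}
Let $X_0=0$ and $X_{t+1}=w_t$. Let $w_t$ equal each of $\pm H$ with probability $e^{-H^2}/2$, and $0$ otherwise. These laws are sub-Gaussian with a variance proxy bounded uniformly in $H$, and $\nu\le H^2e^{-H^2}$. For $T=\lceil e^{H^2}\rceil$ and large $H$, the variance of $\max_{t\le T}|X_t|$ has order $H^2$. A further condition on the noise, such as a bound on $\gamma$, is therefore necessary.

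\subsection{Functionals Other Than Suprema}
Let $X_0$ be uniform on the unit sphere of $\mathbb{C}^n$, and let $X_t=e^{\mathrm{i}W_t}X_0$ with $W_t$ scalar. The flow consists of isometries, and each state is uniform on the sphere. By spherical concentration \cite{Led01}, condition (b) of Theorem~\ref{thm:two} holds with $r_0=O(n^{-1/2})$. Every finite running supremum \eqref{eq:M} therefore has variance $O(1/n)$.

On the other hand, $\|X_1-X_0\|=2|\sin(W_1/2)|$ has a positive variance independent of $n$, although it is a $2$-Lipschitz function of the path in the supremum norm. Hence Theorem~\ref{thm:two} does not extend, in its stated generality, to all Lipschitz path functionals. In particular, it cannot be deduced from a concentration inequality for the whole path law.

\section{Conclusion}
For pathwise nonexpansive CT systems with a deterministic initial state, we have shown that erosion reduces a trajectory-level risk of at most $1/4$ at the rate set by the concentration of a single state. The same holds in discrete time up to a noise overshoot term. Verification at a small risk level is thereby reduced to verification at a constant risk level and a state-level estimate. We leave open whether Theorem~\ref{thm:two} extends to all Lipschitz path functionals when the noise is additive and the norm is Euclidean.

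\appendix

\subsection{Proof of Lemma~\ref{lem:alpha}}\label{app:alpha}
Fix $t$, and let $\pi$ be the law of $X_t$.

1) A set $A$ with $\pi(A)\ge1/2$ meets the ball $x_t+\mB(\varrho)$. Every point of this ball is then within $2\varrho$ of $A$.

2) If $\nu=0$, every state is deterministic and the claim is clear. Otherwise put $r=\sqrt{11\nu}$ and $Z=\dist(X_t,A)$, where $a=\pi(A)\ge1/2$. Let $b=\mbP(Z>r)$ and $z=\mbE Z$. Then
\[
\nu\ge\Var Z\ge az^2+b(r-z)_+^2\ge\frac{ab}{a+b}\,r^2 .
\]
If $b>1/9$, then $ab/(a+b)>1/11$, a contradiction.

3) Let $\pi(A)\ge1-\eps$. For $\eta>0$, put $B_\eta=\{\dist(\cdot,A)>r+\eta\}$. If $\pi(B_\eta)\ge1/2$, then $A\subseteq\{\dist(\cdot,B_\eta)>r\}$ gives $\pi(A)\le\alpha(r)$, which is false. Letting $\eta\downarrow0$, we find that $A'=\{\dist(\cdot,A)\le r\}$ has measure at least $1/2$. Finally, $\dist(x,A)>r+s$ implies $\dist(x,A')>s$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:DT}}\label{app:DT}
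Apply Section~\ref{sec:scan} with $N=T$, $\xi_{k+1}=w_k$ and $f_k=f(\cdot,d_k,k)$. Put $z=y+\omega(r)+\omega(u)$ and
\[
H_{k,l}=E_{k,l}\cap\{G_{k+1,l}(X_{k+1})>z\}.
\]
The event $\{M>z\}$ is contained in the union of the $H_{k,l}$. Since $X_0$ is deterministic, \eqref{eq:good} excludes $k=-1$. By Lemma~\ref{lem:cuts}, it suffices to prove that, for $0\le k<l$,
\begin{equation}\label{eq:DTblock}
\mbP(H_{k,l})\le\big(2\alpha_\eps(r)+\gamma(u)\big)\,\mbP(E_{k,l}).
\end{equation}

Let $F$ be the event that $l$ is a term of the scan and $\kappa(l)\le k$. It contains $E_{k,l}$ and is determined by $\xi_{k+2},\dots,\xi_N$. Condition on values of these variables for which $F$ occurs. Then $G_{k+1,l}$ is fixed, and $[k+1,l]$ is not critical. The variables $X_k$ and $\xi_{k+1}$ remain independent and keep their laws.

Let $B$ be the set of values of $\xi_{k+1}$ for which $[k,l]$ is not critical. The conditional probability of $E_{k,l}$ is $q=\mbP(\xi_{k+1}\notin B)$.

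If $q>1/2$, then \eqref{eq:far}, applied to $[k+1,l]$, bounds the conditional probability of $H_{k,l}$ by $\alpha_\eps(r)\le2\alpha_\eps(r)q$.

Suppose that $q\le1/2$. The event $\{\dist(\xi_{k+1},B)>u\}$ has probability at most $\gamma(u)q$. Consider any remaining value $w\notin B$ of $\xi_{k+1}$. For $\eta>0$, choose $w'\in B$ with $\|w-w'\|\le u+\eta$. Let $G'_{k,l}$ be the function $G_{k,l}$ computed with $\xi_{k+1}=w'$. By \eqref{eq:Gmod},
\[
G_{k+1,l}(f_k(x)+w)\le G'_{k,l}(x)+\omega(u+\eta).
\]
Since $w'\in B$, \eqref{eq:far} gives $\pi_k(G'_{k,l}>y+\omega(r))\le\alpha_\eps(r)$. Letting $\eta\downarrow0$, we obtain
\[
\pi_k\{x:G_{k+1,l}(f_k(x)+w)>z\}\le\alpha_\eps(r).
\]
Integrating over these $w$ shows that the conditional probability of $H_{k,l}$ is at most $(\gamma(u)+\alpha_\eps(r))q$.

In both cases the conditional probability is at most $(2\alpha_\eps(r)+\gamma(u))q$. Averaging over $F$ proves \eqref{eq:DTblock}. \hfill$\square$

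\end{document}
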